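\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\phi}{\varphi}
\newcommand{\dist}{\operatorname{dist}}
\newcommand\eps{\varepsilon}

\begin{document}

\title[Sums with Unbalanced Signs]{A Probabilistic Inequality for\\ Sums with Unbalanced Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lifshits, Schilling and Tyurin showed that
$$
 \E\,\psi(\eps_1X_1+\dots+\eps_NX_N)\le C\,\E\,\psi(X_1+\dots+X_N)
$$
holds with $C=1$ for i.i.d.\ random vectors in $\R^n$, real continuous negative definite $\psi$, and signs adding up to zero. We study the best $C$ when the signs have mean $\theta>0$. For $\psi=\|\cdot\|_2^\alpha$, $0<\alpha<2$, we show that $C>1$ whenever $0<\theta<1$, and that for $\theta\le1/2$ the exact order of $C-1$ is
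$$
 \theta^\alpha\big(\log\tfrac1\theta\big)^{-(1-\alpha)/2}\quad(\alpha\le1),
 \qquad \theta^{(1+\alpha)/2}\quad(\alpha\ge1).
$$
For $\alpha=1$ we obtain $C=1+\theta/2+o(\theta)$ as $\theta\to0$, and for Rademacher signs $C=1+(1+o(1))/\sqrt{2\pi N}$ as $N\to\infty$. For a general negative definite $\psi\not\equiv0$ with $\psi(0)=0$, the constants tend to $1$ exactly when $\psi$ satisfies a global weak lower scaling condition.
\end{abstract}

\maketitle

\section{Introduction}

For two i.i.d.\ integrable random variables one always has $\E|X-Y|\le\E|X+Y|$. With three variables the situation changes. If $X,Y,Z$ are independent and take the values $-1$ and $2$ with probabilities $2/3$ and $1/3$, then
\begin{equation}\label{e:three}
 \E|X+Y-Z|=\frac{56}{27}>\frac{48}{27}=\E|X+Y+Z|.
\end{equation}

The two-term inequality was proved by Buja, Logan, Reeds and Shepp \cite{BLRS} for the powers $\|\cdot\|_2^\alpha$, $0<\alpha\le2$, of the Euclidean norm. Lifshits, Schilling and Tyurin \cite{LST} extended it to all real continuous negative definite functions $\psi$, and deduced that
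\begin{equation}\label{e:LST}
 \E\,\psi\Big(\sum_{j=1}^N\eps_jX_j\Big)\le\E\,\psi\Big(\sum_{j=1}^NX_j\Big)
 \qquad\text{if}\quad\sum_{j=1}^N\eps_j=0.
\end{equation}
Here the $X_j$ are i.i.d.\ random vectors, and the signs $\eps_j=\pm1$ may be random as long as they are independent of the $X_j$. By \eqref{e:three} the balance condition cannot simply be dropped. How much is lost if it holds only approximately?

The most important approximately balanced signs are independent Rademacher variables. For them the classical symmetrization inequality \cite[Lemma~6.3]{LT} gives $\E\|\sum\eps_jX_j\|\le2\,\E\|\sum X_j\|$ for centred vectors in any normed space. We will see that for i.i.d.\ vectors in Euclidean space, centred or not, the best constant is
\[
 1+\frac{1+o(1)}{\sqrt{2\pi N}}.
\]
This does not follow from the central limit theorem, since the worst distribution changes with $N$.

Later work on the two-term inequality includes that of Pinelis \cite{Pi}, who proves it for all norms on $\R^2$ and records W.\,B.~Johnson's counterexamples in higher dimensions, and the small ball and moment inequalities of Li and Madiman \cite{LM}. Kashlak \cite{Ka} replaces the factor $2$ in symmetrization estimates by a correction which depends on the distribution, through its Wasserstein distance from its reflection. We know of no earlier result on the best constant in \eqref{e:LST} for unbalanced signs.

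In Section~\ref{s:main} we characterize the functions $\psi$ for which the best constant tends to $1$ as the imbalance vanishes, and we state the exact rates for homogeneous $\psi$. The upper bounds for these rates are proved in Sections~\ref{s:conc} and \ref{s:id}. Section~\ref{s:counter} contains one family of shifted compound Poisson laws, which gives all the matching lower bounds and the necessity part of the characterization.

\section{Main results}\label{s:main}

Let $\psi:\R^n\to\R$ be a continuous negative definite function with $\psi(0)=0$ and $\psi\not\equiv0$. Equivalently, see \cite{Sa},
\begin{equation}\label{e:LK}
 \psi(\xi)=\frac12\langle Q\xi,\xi\rangle+\int_{\R^n\setminus\{0\}}\big(1-\cos\langle\xi,u\rangle\big)\,\nu(du)
\end{equation}
with a positive semidefinite matrix $Q$ and a L\'evy measure $\nu$.

Let $X_1,X_2,\dots$ be independent copies of a random vector $X$, and let $S_N=X_1+\dots+X_N$. For integers $0\le d\le N$ of the same parity we write $S_{N,d}=\sum_{j=1}^N\eps_jX_j$, where the $\eps_j$ are fixed signs with sum $d$. The \emph{imbalance} is
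\[
 \theta=d/N.
\]
Negative $d$ need not be considered, because $\psi$ is even. When the $\eps_j$ are independent Rademacher signs, independent of the $X_j$, we denote the signed sum by $S_N^\eps$ and put $\Theta=|\sum_j\eps_j|/N$.

Let $C_\psi(N,d)$ and $C_\psi(N)$ be the smallest constants such that
\[
 \E\,\psi(S_{N,d})\le C_\psi(N,d)\,\E\,\psi(S_N),\qquad
 \E\,\psi(S_N^\eps)\le C_\psi(N)\,\E\,\psi(S_N)
\]
for every law of $X$; the value is $\infty$ if no finite constant works. A standard Gaussian $X$ shows that both are at least $1$, and conditioning on the signs gives
\begin{equation}\label{e:cond}
 C_\psi(N)\le\E\,C_\psi(N,N\Theta).
\end{equation}
Inequality \eqref{e:LST} says that $C_\psi(N,0)=1$. All limits as $\theta\to0$ are understood uniformly in $N$ and $d\ge1$.

Finally, let $\omega(t)\in[0,\infty]$ be the smallest constant such that $\psi(t\xi)\le\omega(t)\psi(\xi)$ for all $\xi\in\R^n$.

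\begin{theorem}\label{t:general}
For $\psi$ as above the following are equivalent:
\begin{enumerate}
\item[(i)] $C_\psi(N,d)\to1$ as $\theta\to0$;
\item[(ii)] $C_\psi(N)\to1$ as $N\to\infty$;
\item[(iii)] $\omega(t)\to0$ as $t\to0$.
\end{enumerate}
\end{theorem}

Condition (iii) is a form of the global weak lower scaling condition used in heat kernel estimates, cf.\ \cite{BGR,GS}. It holds for $\|\xi\|_2^\alpha$ and for $(1+\|\xi\|_2^2)^{1/2}-1$. It fails for $\log(1+\|\xi\|_2^2)$ and for every bounded $\psi$. The failure can be drastic: for $\psi(\xi)=1-\cos\xi$, the constant variable $X=2\pi/N$ shows that $C_\psi(N,d)=\infty$ whenever $0<d<N$.

We will use the elementary inequalities
\begin{gather}
 1-\cos x\le2\min\{1,x^2\},\qquad
 \int_0^1(1-\cos tx)\,dt\ge\tfrac17\min\{1,x^2\},\label{e:el1}\\
 1-\cos x\ge\tfrac13x^2,\qquad 1-\cos\theta x\le2\theta^2(1-\cos x)
 \qquad\text{for }|x|\le\pi/3,\label{e:el2}
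\end{gather}
and a directional version of Pruitt's function \cite{Pr},
\[
 h(\xi)=\langle Q\xi,\xi\rangle+\int\min\{1,\langle\xi,u\rangle^2\}\,\nu(du).
\]
Note that $\psi\le2h$ and $h(t\xi)\le\max\{1,t^2\}\,h(\xi)$.

\begin{proof}[Proof of Theorem~\ref{t:general}: sufficiency of \textup{(iii)}]
First let $X$ be real-valued with characteristic function $\phi$. The characteristic function of $S_{N,d}$ is $|\phi|^{N-d}\phi^d$, and
\begin{equation}\label{e:split}
\begin{split}
 1-|\phi|^{N-d}\Re\phi^d&=(1-|\phi|^{N-d})+|\phi|^{N-d}(1-\Re\phi^d)\\
 &\le(1-\Re\phi^N)+(1-\Re\phi^d).
\end{split}
\end{equation}
We claim that for $1\le d\le N$
\begin{equation}\label{e:short}
 \E\min\{1,S_d^2/\theta\}\le56\,\gamma,\qquad\text{where }\gamma=\E\min\{1,S_N^2\}.
\end{equation}
We may assume $\gamma<1/4$. On $[0,1]$ we then have $\Re\phi^N\ge1-2\gamma>1/2$. So the continuous argument $a$ of $\phi$ with $a(0)=0$ satisfies $N|a|\le\pi/3$ there, and both $|\phi|^N$ and $\cos Na$ are at least $1-2\gamma$. By \eqref{e:el2},
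\[
 1-\Re\phi^d\le(1-|\phi|^d)+(1-\cos da)
 \le-\theta\log|\phi|^N+2\theta^2(1-\cos Na)\le8\theta\gamma .
\]
Integration over $[0,1]$ gives $\E\min\{1,S_d^2\}\le56\,\theta\gamma$, which implies \eqref{e:short}. Computing means and variances, we also see that $\E S_{N,d}^2\le\E S_N^2$ and $\E S_d^2/\theta\le\E S_N^2$.

Now let $X$ take values in $\R^n$. Applying these estimates to linear forms in $X$ and using \eqref{e:LK}, we get
\[
 \E\,\psi(S_{N,d})\le\E\,\psi(S_N)+\E\,\psi(S_d),\qquad
 \E\,h(S_d/\sqrt\theta)\le56\,\E\,h(S_N).
\]
By (iii) there is $t_0\in(0,1]$ with $\psi(t\xi)\le\psi(\xi)$ for $0\le t\le t_0$. Averaging over these $t$ gives $\psi(\xi)\ge h(t_0\xi)/7\ge t_0^2h(\xi)/7$. Thus $\psi$ and $h$ are comparable, and $\omega$ is bounded on $[0,1]$. Since $\psi(S_d)\le2\omega(\sqrt\theta)\,h(S_d/\sqrt\theta)$, we conclude that
\[
 C_\psi(N,d)\le1+784\,t_0^{-2}\,\omega(\sqrt\theta).
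\]
This proves (i). By \eqref{e:cond} and bounded convergence it also proves (ii).
\end{proof}

The necessity of (iii) is proved in Section~\ref{s:counter}.

Suppose now that $\psi$ is homogeneous of degree $\alpha\in(0,2)$; an example is $\|\xi\|_p^\alpha$ with $\alpha\le p\le2$. Then $\psi$ is the exponent of a symmetric stable law, so $\psi(\xi)=\int|\langle\xi,s\rangle|^\alpha\,\Gamma(ds)$ for a finite measure $\Gamma$ on the unit sphere \cite[Section~14]{Sa}. Hence the constants for $\psi$ are at most those for $|x|^\alpha$ on $\R$. Restriction to a line on which $\psi\not\equiv0$ shows that they are equal. They depend neither on the dimension nor on $\Gamma$, and we denote them by $C_\alpha(N,d)$ and $C_\alpha(N)$. Put
\[
 \rho_\alpha(\theta)=
 \begin{cases}
 \theta^\alpha\big(\log\frac1\theta\big)^{-(1-\alpha)/2},&0<\alpha\le1,\\[2pt]
 \theta^{(1+\alpha)/2},&1\le\alpha<2.
 \end{cases}
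\]
The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend at most on $\alpha$.

\begin{theorem}\label{t:power}
Let $0<\alpha<2$.
\begin{enumerate}
\item[(a)] If $0<d<N$, then $1<C_\alpha(N,d)\lesssim1$.
\item[(b)] If $0<\theta\le1/2$, then $C_\alpha(N,d)-1\asymp\rho_\alpha(\theta)$.
\item[(c)] $C_1(N,d)=1+\theta/2+o(\theta)$ as $\theta\to0$.
\end{enumerate}
\end{theorem}

By (a), inequality \eqref{e:LST} extends to no further pattern of fixed signs, apart from the two constant ones. For Rademacher signs we have the following counterpart.

\begin{theorem}\label{t:rad}
Let $0<\alpha<2$. For all sufficiently large $N$,
\[
 C_\alpha(N)-1\asymp
 \begin{cases}
 N^{-\alpha/2}(\log N)^{-(1-\alpha)/2},&0<\alpha\le1,\\
 N^{-(1+\alpha)/4},&1\le\alpha<2.
 \end{cases}
\]
Moreover, $\lim_{N\to\infty}\sqrt N\,\big(C_1(N)-1\big)=1/\sqrt{2\pi}$.
\end{theorem}

\begin{remark}
For $\alpha=1$ there are simple bounds valid for all $N$ and $d$. Jensen's inequality gives $\E|S_{N,d}|\le\E|S_{N+d,0}|+d\,|\E X|$. The last term is at most $\theta\,\E|S_N|$. Also $1-|\phi|^{N+d}\le(1+\theta)(1-\Re\phi^N)$, so that $\E|S_{N+d,0}|\le(1+\theta)\E|S_N|$. Hence
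\[
 C_1(N,d)\le1+2\theta,\qquad C_1(N)\le1+2/\sqrt N.
\]
\end{remark}

\section{A relation to concentration functions}\label{s:conc}

Here we prove the upper bounds in Theorem~\ref{t:power}(a),(b). Recall that
\begin{equation}\label{e:abs}
 |x|^\alpha=c_\alpha\int_0^\infty(1-\cos ux)\,\frac{du}{u^{1+\alpha}},\qquad c_\alpha>0,\quad c_1=\frac2\pi.
\end{equation}
Let $d\ge1$ and let $X$ be real-valued with $0<\E|S_N|^\alpha<\infty$; the other cases are trivial. Put $\beta=\min\{\alpha,1\}$ and scale $X$ so that
\begin{equation}\label{e:norm}
 (\E|S_N|^\alpha)^{\beta/\alpha}=1/4.
\end{equation}
Since $|e^{ix}-1|\le2|x|^\beta$, the characteristic function $\phi$ of $X$ satisfies
\begin{equation}\label{e:holder}
 |\phi^N(u)-\phi^N(v)|\le\tfrac12|u-v|^\beta .
\end{equation}
Write $\phi=|\phi|e^{ia}$ with $a(u)\in(-\pi,\pi]$, taking $a=0$ where $\phi=0$. On $[0,1]$ we have $|\phi^N-1|\le1/2$. By continuity,
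\begin{equation}\label{e:low}
 |\phi|^N\ge1/2,\qquad N|a|\le\pi/6\qquad\text{on }[0,1].
\end{equation}
Set $G_k=|\phi|^N(1-\cos ka)\ge0$. By \eqref{e:abs}, and because $G_d\le G_N$ on $[0,1]$,
\begin{equation}\label{e:Delta}
\begin{split}
 \Delta:=\E|S_{N,d}|^\alpha-\E|S_N|^\alpha
 &=c_\alpha\int_0^\infty(G_d-G_N)\frac{du}{u^{1+\alpha}}\\
 &\le c_\alpha\int_1^\infty(G_d-G_N)\frac{du}{u^{1+\alpha}}.
\end{split}
\end{equation}
In particular $\Delta\le2c_\alpha/\alpha$, which is the upper bound in (a). For (b) it remains to show that $\Delta\lesssim\rho_\alpha(\theta)$ when $\theta$ is small. Then $N\ge1/\theta$ is large.

Let $m$ be a median of $X$ and $Y=X-m$. For $U>0$ define
\begin{align*}
 D(U)&=N\,\E\min\{1,U^2Y^2\},& q(U)&=\sqrt{1+D(U)},\\
 b(U)&=N\big(m+\E[Y;|Y|\le1/U]\big),& s(U)&=|b(U)|+q(U)/U.
\end{align*}
The function $q(U)$ is non-decreasing and $q(U)/U$ is non-increasing. Part (a) of the next lemma is Esseen's estimate \cite{Es} from the theory of concentration functions; we include its short proof.

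\begin{lemma}\label{l:basic}
Let $0\le u\le U$ and $0<V\le U$.
\begin{enumerate}
\item[(a)] $\int_0^U|\phi(v)|^N\,dv\lesssim U/q(U)$.
\item[(b)] $|\phi(u)-e^{iub(U)/N}|\le2D(U)/N$.
\item[(c)] $N|a(u)|\lesssim s(V)\,Uq(U)$.
\item[(d)] If $N|a|\le\pi$ on $[0,V]$ and $2D(V)+1<N$, then $s(V)\lesssim q(V)^2/V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $Z=U(X_1-X_2)$ and $M=\frac N2\,\E\min\{1,Z^2\}$. Since $m$ is a median, $\P(U|Y|>t)\le2\P(|Z|>t)$, and so
\begin{equation}\label{e:sym}
 D(U)\le4M.
\end{equation}
We may assume $M>0$. We have $|\phi(Ut)|^N\le\exp\big(-\frac N2\E(1-\cos tZ)\big)$. Apply Jensen's inequality with the probability measure $P^*(dz)$ proportional to $\min\{1,z^2\}\,\P(Z\in dz)$. This gives
\[
 \int_0^1|\phi(Ut)|^N\,dt\le\int\!\!\int_0^1
 \exp\Big(-M\,\frac{1-\cos tz}{\min\{1,z^2\}}\Big)\,dt\,P^*(dz).
\]
For $|z|\le1$ the inner integral is at most $\int_0^1e^{-Mt^2/3}dt$. For $|z|>1$ it is at most $2\int_{-\pi}^\pi e^{-M(1-\cos v)}dv$, by periodicity. Both bounds are $\lesssim M^{-1/2}$. Together with $|\phi|\le1$ this proves (a).

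(b) Let $y=\E[Y;|Y|\le1/U]$. Comparing both $\E e^{iuY}$ and $e^{iuy}$ with $1+iuy$, we find
\[
 |\E e^{iuY}-e^{iuy}|\le u^2\,\E[Y^2;|Y|\le1/U]+2\P(|Y|>1/U)\le2D(U)/N.
\]

(c) The angle between a complex number $z$ and $e^{it}$ is at most $\pi|z-e^{it}|$. Hence (b) yields
\begin{equation}\label{e:angle}
 \dist\big(a(u)-ub(U)/N,\,2\pi\Z\big)\le2\pi D(U)/N,
\end{equation}
and therefore $N|a(u)|\le U|b(U)|+2\pi D(U)$. By the Cauchy--Schwarz inequality,
\[
 |b(U)-b(V)|\le N\,\E[\,|Y|;\,1/U<|Y|\le1/V]\le q(U)q(V)/V.
\]
Since also $D(U)\le q(U)^2\le Uq(U)q(V)/V$, assertion (c) follows.

(d) By \eqref{e:angle} with $U=V$, the distance of $ub(V)/N$ from $2\pi\Z$ is at most $\pi(1+2D(V))/N<\pi$ for every $u\in[0,V]$. So $ub(V)/N$ never reaches $\pm\pi$ on this interval, and $V|b(V)|\le\pi(1+2D(V))$.
\end{proof}

From \eqref{e:sym}, \eqref{e:el1} and \eqref{e:low} we get
\[
 D(1)\le14N\int_0^1(1-|\phi|^2)\,du\le28\log2.
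\]
Since $N$ is large, part (d) gives $s(1)\lesssim1$. Also $q(U)\le Uq(1)\lesssim U$ for $U\ge1$. Part (c) now shows that $N|a(u)|\lesssim u^2$ for $u\ge1$, and so
\begin{equation}\label{e:middle}
 \int_1^VG_d\,\frac{du}{u^{1+\alpha}}\lesssim\theta^2V^4,\qquad V\ge1.
\end{equation}

\begin{lemma}\label{l:tail}
If $1\le\alpha<2$, then
\begin{equation}\label{e:tail1}
 \int_1^\infty G_d\,\frac{du}{u^{1+\alpha}}\lesssim\theta^{(1+\alpha)/2}.
\end{equation}
If $0<\alpha<1$ and $V\ge1$, then
\begin{equation}\label{e:tail2}
 \int_V^\infty G_d\,\frac{du}{u^{1+\alpha}}\lesssim
 \big(\theta\min\{1,s(V)\}\big)^\alpha q(V)^{\alpha-1}.
\end{equation}
\end{lemma}

\begin{proof}
Put $t=\theta\min\{1,s(V)\}$, $U_j=2^jV$ and $x_j=U_jq(U_j)$ for $j\ge1$. We use Lemma~\ref{l:basic}(a), and Lemma~\ref{l:basic}(c) both with $V$ and with $1$ in place of $V$. This gives
\[
 \int_{U_j/2}^{U_j}G_d\,\frac{du}{u^{1+\alpha}}
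 \lesssim\frac{\min\{1,t^2x_j^2\}}{U_j^\alpha\,q(U_j)}.
\]
Since $x_{j+1}\ge2x_j$, for each $p\in(0,2)$ the sum $\sum_jx_j^{-p}\min\{1,t^2x_j^2\}$ is at most $t^p$ times a constant depending on $p$.

If $\alpha<1$, then $U_j^\alpha q(U_j)\ge x_j^\alpha q(V)^{1-\alpha}$, and we take $p=\alpha$. If $\alpha\ge1$, we take $V=1$ and $p=(1+\alpha)/2$. In this case
$U_j^\alpha q(U_j)=x_j^p\,(U_j/q(U_j))^{(\alpha-1)/2}\gtrsim x_j^p$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:power}\textup{(b)}]
For $\alpha\ge1$ it is enough to combine \eqref{e:Delta} and \eqref{e:tail1}. Let $\alpha<1$ and put
\[
 \gamma=\alpha^2/8,\qquad V=\theta^{-\gamma},\qquad\Lambda=\log(1/\theta).
\]
By \eqref{e:Delta}, \eqref{e:middle} and \eqref{e:tail2},
\begin{equation}\label{e:cases}
 \Delta\lesssim\theta^{3/2}+\big(\theta\min\{1,s(V)\}\big)^\alpha q(V)^{\alpha-1}.
\end{equation}

\emph{Case 1: $D(V)\ge\gamma\Lambda/4$.} Then $q(V)\gtrsim\sqrt\Lambda$, and \eqref{e:cases} gives $\Delta\lesssim\rho_\alpha(\theta)$.

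\emph{Case 2: $D(V)<\gamma\Lambda/4$ and $N|a|\le\pi$ on $[0,V]$.} Since $N\ge1/\theta$, Lemma~\ref{l:basic}(d) applies and gives $s(V)\lesssim\Lambda\theta^\gamma$. Again \eqref{e:cases} yields $\Delta\lesssim\rho_\alpha(\theta)$.

\emph{Case 3: $D(V)<\gamma\Lambda/4$ and $N|a|>\pi$ somewhere on $[0,V]$.} By Lemma~\ref{l:basic}(b),
\[
 |\phi|^N\ge\big(1-2D(V)/N\big)^N\ge e^{-4D(V)}\ge\theta^\gamma\qquad\text{on }[0,V].
\]
Thus $\phi$ has a continuous argument on $[0,V]$ starting at $0$. This argument must reach $\pm\pi/N$ at some point $u_1$, and $u_1>1$ by \eqref{e:low}. There $G_N(u_1)\ge2\theta^\gamma$. Since $G_N=|\phi^N|-\Re\phi^N$, we see from \eqref{e:holder} that $G_N\ge\theta^\gamma$ on $[u_1,u_1+\theta^{\gamma/\alpha}]\subset[1,2V]$. Hence
\[
 \int_1^\infty G_N\,\frac{du}{u^{1+\alpha}}\gtrsim
 \theta^{\gamma+\gamma/\alpha+\gamma(1+\alpha)}\ge\theta^{4\gamma/\alpha}=\theta^{\alpha/2}.
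\]
The same integral of $G_d$ is $\lesssim\theta^\alpha$, by \eqref{e:tail2} with $1$ in place of $V$. So $\Delta<0$ for small $\theta$.
\end{proof}

\section{A relation to infinitely divisible laws}\label{s:id}

To find the coefficient of $\theta$ for $\alpha=1$ we pass to a limit law. This law turns out to be symmetric and infinitely divisible, and only its Gaussian part contributes to first order.

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:power}\textup{(c)}]
We keep the notation of Section~\ref{s:conc} with $\alpha=1$, so that $\E|S_N|=1/4$ and $\Delta\lesssim\theta$. Consider a sequence of triples $(N,d,X)$ along which $\theta\to0$, $\Delta>0$ and $\Delta/\theta\to\ell$. It suffices to show that $\ell\le1/8$.

\emph{Step 1: the limit law.} The laws of $S_N$ are tight. Passing to a subsequence, we may assume that $S_N$ converges in law to some $S$ with $\E|S|\le1/4$. Since $N\to\infty$, the law of $S$ is infinitely divisible.

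By \eqref{e:el2} and \eqref{e:low}, $G_d\le G_N/2$ on $[0,1]$ once $\theta\le1/2$. Therefore $\Delta>0$ and \eqref{e:tail1} imply
\[
 \frac12\int_0^\infty G_N\,\frac{du}{u^2}\le\int_1^\infty G_d\,\frac{du}{u^2}\to0.
\]
By Fatou's lemma, the characteristic function of $S$ equals its own modulus. So it has the form $e^{-\Psi}$, where
\[
 \Psi(u)=\frac{\tau^2u^2}2+\int(1-\cos ux)\,\Pi(dx)
\]
with $\tau\ge0$ and a symmetric L\'evy measure $\Pi$.

Fix $r\in(0,1)$ with $\Pi\{r\}=0$. Put $\bar X=X\mathbf 1_{\{|X|\le r\}}$ and $p=\P(|X|>r)$. The classical convergence criterion for row-wise i.i.d.\ arrays \cite[Chapter~15]{Kal} gives $N(1-\phi)\to\Psi$ and
\begin{equation}\label{e:crit}
\begin{gathered}
 Np\to\Pi\{|x|>r\},\qquad N\,\E\bar X\to0,\\
 N\,\E\bar X^2\to\tau_r^2:=\tau^2+\int_{|x|\le r}x^2\,\Pi(dx).
\end{gathered}
\end{equation}

\emph{Step 2: from high to low frequencies.} Let $\chi$ be the characteristic function of $\bar X$, and let $w(u)=|\phi(u)|^{N-d}u^{-2}$. Take independent random variables $T,W,W'$, where $T$ has the law of $S_{N-d,0}$ and each of $W,W'$ is a sum of $d$ independent copies of $\bar X$. By Jensen's inequality,
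\[
 \E|T+W|\le\E|T+W-W'|+d\,|\E\bar X|.
\]
Subtracting $\E|T|$ and using \eqref{e:abs} and \eqref{e:crit}, we get
\[
 \int_0^\infty(1-\Re\chi^d)\,w\,du\le\int_0^\infty(1-|\chi|^{2d})\,w\,du+o(\theta).
\]
For fixed $U\ge1$ we rewrite this as
\begin{equation}\label{e:transfer}
\begin{split}
 \int_U^\infty(1-\Re\chi^d)\,w\,du
 &\le\int_0^U(\Re\chi^d-|\chi|^{2d})\,w\,du\\
 &\quad+\int_U^\infty(1-|\chi|^{2d})\,w\,du+o(\theta).
\end{split}
\end{equation}
We have $|\phi-\chi|\le2p$, and $y^k(1-y^d)\le d/k$ for $y\in[0,1]$ and $k\ge1$. Consequently the three integrands satisfy
\begin{align*}
 (1-\Re\chi^d)\,w&\ge(G_d-2dp)\,u^{-2},\\
 \Re\chi^d-|\chi|^{2d}&\le|\chi|^d(1-|\chi|^d)\le d\,(1-\Re\chi),\\
 (1-|\chi|^{2d})\,w&\le\Big(\frac{2d}{N-d}+4dp\Big)u^{-2}.
\end{align*}
Inserting these into \eqref{e:transfer}, and using \eqref{e:Delta} and \eqref{e:middle}, we obtain
\[
 \frac\pi2\cdot\frac\Delta\theta\le\int_0^UN(1-\Re\chi)\,w\,du
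 +\frac1U\Big(\frac2{1-\theta}+6Np\Big)+o(1).
\]

\emph{Step 3: passage to the limit.} Note that
\[
 1-\Re\chi(u)\le\min\{1-\Re\phi(u),\ u^2\,\E\bar X^2/2\}
\]
and $|\phi|^{N-d}\to e^{-\Psi}$. We pass to the limit along the sequence by bounded convergence, and then let $U\to\infty$. This gives
\[
 \ell\le\frac2\pi\int_0^\infty e^{-\Psi(u)}\min\Big\{\Psi(u),\frac{\tau_r^2u^2}2\Big\}\frac{du}{u^2}.
\]
The integrand is at most $\min\{u^{-2},\tau_1^2/2\}$, so we may let $r\to0$. If $\tau=0$, we get $\ell=0$. Otherwise, as $\Psi(u)\ge\tau^2u^2/2$,
\[
 \ell\le\frac{\tau^2}\pi\int_0^\infty e^{-\tau^2u^2/2}\,du=\frac\tau{\sqrt{2\pi}}.
\]
The same lower bound for $\Psi$ and \eqref{e:abs} give $\E|S|\ge\tau\sqrt{2/\pi}$. Thus $\ell\le\frac12\E|S|\le\frac18$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{t:rad}]
We use \eqref{e:cond}. By Hoeffding's inequality $\P(\Theta>N^{-1/4})\le2e^{-\sqrt N/2}$. Since $C_\alpha(N,d)\lesssim1$, this event is negligible. On its complement, $C_\alpha(N,N\Theta)-1$ is $\lesssim\Theta^\alpha(\log N)^{-(1-\alpha)/2}$ if $\alpha\le1$, and $\lesssim\Theta^{(1+\alpha)/2}$ if $\alpha\ge1$. For $\alpha=1$ it is at most $(\frac12+o(1))\Theta$. It remains to note that $\E\,\Theta^p\le N^{-p/2}$ for $0<p\le2$ and $\E\,\Theta\sim\sqrt{2/(\pi N)}$.
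\end{proof}

\section{Counterexamples}\label{s:counter}

In \eqref{e:three} the plain sum has a large atom at the origin, while the signed sum lives on a shifted lattice which misses the origin. Such a shift requires an asymmetric law, and asymmetry tends to make the plain sum larger. We therefore modify the Poisson law so that, after centring, its characteristic function is real near the origin. This keeps the shift and makes the adverse effect exponentially small.

Fix a smooth even function $\zeta$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $\delta\in(0,1]$ let $g$ be the smooth odd $2\pi$-periodic function with
\[
 g(u)=(u-\sin u)\,\zeta(u/\delta),\qquad|u|\le\pi,
\]
and write $g(u)=\sum_{j\ge1}g_j\sin ju$. The third derivative of $g$ is bounded uniformly in $\delta$, and on $[-\pi,\pi]$ it vanishes outside $[-2\delta,2\delta]$. By Parseval's identity,
\[
 \sum_{j\ge1}j^2|g_j|\le\Big(\sum_{j\ge1}j^{-2}\Big)^{1/2}\Big(\sum_{j\ge1}j^6g_j^2\Big)^{1/2}\lesssim\sqrt\delta.
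\]
For $j\ge1$ put $\mu_j=\mathbf 1_{\{j=1\}}+g_j^+$ and $\mu_{-j}=g_j^-$. Let $(L_t)$ be the compound Poisson process which has jumps of size $j\in\Z\setminus\{0\}$ at rate $\mu_j$. Define
\[
 A(u)=\sum_j\mu_j(1-\cos ju),\qquad B(u)=\sum_j\mu_j\sin ju-u,\qquad\sigma^2=\sum_jj^2\mu_j.
\]
Then $\sigma\to1$ as $\delta\to0$, and $1-\cos u\le A(u)\le\sigma^2u^2/2$. Moreover $B(u)=\sin u+g(u)-u$. With $I_j=[2\pi j-\delta,2\pi j+\delta]$, $j\in\Z$, and $\kappa=1-\cos\delta$, this gives
\[
 B=-2\pi j\ \text{ on }I_j,\qquad A\ge\kappa\ \text{ outside }\textstyle\bigcup_jI_j.
\]

For an integer $\lambda\ge1$ our example is
\begin{equation}\label{e:example}
 X=L_{\lambda/N}-\lambda/N.
\end{equation}
Its characteristic function is $\exp(\frac\lambda N(-A+iB))$, and it is centred because $B'(0)=0$. The sum $S_N$ has the law of $L_\lambda-\lambda$, so it is integer-valued with variance $\lambda\sigma^2$. The function
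\[
 F(u):=\E\cos uS_N-\E\cos uS_{N,d}
 =e^{-\lambda A(u)}\big(\cos\lambda B(u)-\cos\theta\lambda B(u)\big)
\]
satisfies
\begin{equation}\label{e:F}
 F=e^{-\lambda A}(1-\cos2\pi j\theta\lambda)\ \text{ on }I_j,\qquad
 |F|\le2e^{-\kappa\lambda}\ \text{ outside }\textstyle\bigcup_jI_j.
\end{equation}
Put
\[
 J_\lambda=\int_{-\delta}^\delta e^{-\lambda\sigma^2u^2/2}\,du,\qquad
 H_\alpha(x)=\sum_{j\ge1}\frac{1-\cos2\pi jx}{j^{1+\alpha}}.
\]

\begin{lemma}\label{l:example}
For the law \eqref{e:example}, $0<\alpha<2$ and all $N,d$,
\begin{equation}\label{e:gain}
 \E|S_{N,d}|^\alpha-\E|S_N|^\alpha\ge
 \frac{c_\alpha J_\lambda\,H_\alpha(\theta\lambda)}{(2\pi+\delta)^{1+\alpha}}
 -\frac{2c_\alpha}{\alpha\delta^\alpha}\,e^{-\kappa\lambda}.
\end{equation}
Moreover, $H_\alpha(x)\ge\frac14\dist(x,\Z)^\alpha$ and $H_1(x)\ge\pi^2(x-x^2)$ for $x\ge0$.
\end{lemma}

\begin{proof}
By \eqref{e:abs} the left-hand side of \eqref{e:gain} equals $c_\alpha\int_0^\infty F(u)u^{-1-\alpha}du$. Now use \eqref{e:F}, noting that $F=0$ on $I_0$, that $\int_{I_j}e^{-\lambda A}du\ge J_\lambda$, and that $u\le(2\pi+\delta)j$ on $I_j$ for $j\ge1$.

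The function $H_\alpha$ is even, non-negative and $1$-periodic. For $0<x\le1/2$ the interval $[\frac1{4x},\frac3{4x}]$ contains at least $\frac1{4x}$ integers, and each contributes at least $x^{1+\alpha}$ to $H_\alpha(x)$. The last assertion follows from the Fourier expansion $H_1(x)=\pi^2x(1-x)$ on $[0,1]$.
\end{proof}

We have $\E|S_N|^\alpha\le(\lambda\sigma^2)^{\alpha/2}$. For fixed $\delta$ and $\lambda\to\infty$,
\begin{equation}\label{e:clt}
 J_\lambda\sim\sqrt{2\pi/(\lambda\sigma^2)},\qquad
 \E|S_N|=\E|L_\lambda-\lambda|\sim\sigma\sqrt{2\lambda/\pi};
\end{equation}
the second relation follows from the central limit theorem and uniform integrability.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{t:power}]
For (a) and (b) take $\delta=1$. By Lemma~\ref{l:example} there are $k,K>0$, depending only on $\alpha$, such that for all integers $\lambda\ge1$
\begin{equation}\label{e:lower}
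 C_\alpha(N,d)-1\ge k\,\lambda^{-(1+\alpha)/2}\dist(\theta\lambda,\Z)^\alpha-Ke^{-\kappa\lambda}.
\end{equation}

(a) If $\lambda\equiv1\pmod N$, then $\dist(\theta\lambda,\Z)\ge1/N$. For large $\lambda$ of this form the right-hand side of \eqref{e:lower} is positive.

(b) Choose
\[
 \lambda=\lceil\kappa^{-1}\log(1/\theta)\rceil\ \text{ if }\alpha<1,\qquad
 \lambda=\lfloor1/(2\theta)\rfloor\ \text{ if }\alpha\ge1.
\]
For small $\theta$ we have $\theta\lambda\le1/2$. The first term in \eqref{e:lower} is then $k\theta^\alpha\lambda^{(\alpha-1)/2}\asymp\rho_\alpha(\theta)$, and the second is $o(\rho_\alpha(\theta))$. This settles the range $\theta\le\theta_0$ for some $\theta_0=\theta_0(\alpha)$.

If $\theta_0\le\theta\le1/2$, then any $\lceil1/\theta_0\rceil+1$ consecutive integers include a $\lambda$ with $\dist(\theta\lambda,\Z)\ge1/4$. Fixing one such block of sufficiently large integers, we get $C_\alpha(N,d)-1\gtrsim1$.

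(c) Fix $\delta$ and take $\lambda=\lfloor\theta^{-1/2}\rfloor$. Then $\theta\lambda\to0$, and the last term in \eqref{e:gain} is negligible. By Lemma~\ref{l:example} and \eqref{e:clt},
\begin{equation}\label{e:half}
 C_1(N,d)-1\ge\Big(\frac{2\pi^2}{(2\pi+\delta)^2\sigma^2}+o(1)\Big)\theta.
\end{equation}
The fraction tends to $1/2$ as $\delta\to0$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{t:rad}]
For given $\lambda$ the law \eqref{e:example} does not depend on $d$, so we may average \eqref{e:gain} over the signs. Thus \eqref{e:lower} holds for $C_\alpha(N)$, with $\E\dist(\Theta\lambda,\Z)^\alpha$ on the right. Take $\lambda=\lceil\kappa^{-1}\log N\rceil$ if $\alpha<1$, and $\lambda=\lfloor\sqrt N/4\rfloor$ if $\alpha\ge1$. The probability of the event $1\le\sqrt N\,\Theta\le2$ has a positive limit. On this event $\dist(\Theta\lambda,\Z)\ge\lambda/\sqrt N$ for large $N$. This gives the stated orders.

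For the limit when $\alpha=1$, fix $\delta$ and take $\lambda=\lfloor N^{1/4}\rfloor$. Then
\[
 \E H_1(\Theta\lambda)\ge\pi^2\big(\lambda\,\E\,\Theta-\lambda^2/N\big)\sim\pi^2\lambda\sqrt{2/(\pi N)}.
\]
Hence \eqref{e:half} holds for $C_1(N)$ with $\sqrt{2/(\pi N)}$ in place of $\theta$. Now let $\delta\to0$.
\end{proof}

The same example detects the tails of the L\'evy measure of a general $\psi$. The second step below is a directional variant of a known comparison between $\psi$ and Pruitt's function, cf.\ \cite{GS}.

\begin{proof}[Proof of Theorem~\ref{t:general}: necessity of \textup{(iii)}]
Assume (i) or (ii).

\emph{Step 1.} We show that for every $\eta>0$ there is $R\ge1$ such that
\begin{equation}\label{e:T}
 \nu\{u:|\langle\xi,u\rangle|>R\}\le\eta\,h(\xi)\qquad\text{for all }\xi\in\R^n.
\end{equation}
Take the real variables \eqref{e:example} with $\delta=1$ and $\lambda$ large. By Fourier inversion,
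\[
 p_\lambda:=\P(S_N=0)=\frac1{2\pi}\int_{-\pi}^\pi e^{-\lambda A}\cos\lambda B\,du
 \ge\frac{J_\lambda}{2\pi}-e^{-\kappa\lambda}\gtrsim\lambda^{-1/2}.
\]
Let $\Sigma=S_{N,d}$ in case (i) and $\Sigma=S_N^\eps$ in case (ii). Given the signs, $\Sigma$ takes its values in $\Z-\frac\lambda N\sum_j\eps_j$. In case (i) it follows that $\P(\Sigma=0)=0$ when $0<\theta<1/\lambda$. In case (ii),
\[
 \P(\Sigma=0)\le\P(\Theta=0)+\P(\Theta\ge1/\lambda)\to0\qquad\text{as }N\to\infty.
\]
We can therefore fix $N$, and $d$ in case (i), so that $\P(\Sigma=0)\le p_\lambda/3$ and the relevant constant $C_\psi$ is at most $1+e^{-\kappa\lambda}$.

Set
\[
 \bar F(v)=\int_0^1\big(\E\cos tvS_N-\E\cos tv\Sigma\big)\,dt.
\]
By \eqref{e:F}, applied conditionally on the signs, $\bar F=0$ on $[-1,1]$ and $\bar F\ge-2e^{-\kappa\lambda}$ everywhere. As $|v|\to\infty$, $\bar F(v)$ tends to $p_\lambda-\P(\Sigma=0)$. So there is $R\ge1$ with $\bar F(v)\ge p_\lambda/2$ for $|v|>R$.

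Apply the definition of $C_\psi$ to the i.i.d.\ vectors $tX_j\xi$ and integrate over $t\in[0,1]$. The quadratic parts in \eqref{e:LK} cancel, because $\E\Sigma^2=\E S_N^2=\lambda\sigma^2$. We obtain
\[
 \int\bar F(\langle\xi,u\rangle)\,\nu(du)\le e^{-\kappa\lambda}\int_0^1\E\,\psi(tS_N\xi)\,dt
 \le2e^{-\kappa\lambda}(1+\lambda\sigma^2)\,h(\xi).
\]
Since $\nu\{|\langle\xi,u\rangle|>1\}\le h(\xi)$, it follows that
\[
 \nu\{|\langle\xi,u\rangle|>R\}\le4p_\lambda^{-1}e^{-\kappa\lambda}(2+\lambda\sigma^2)\,h(\xi).
\]
The coefficient tends to $0$ as $\lambda\to\infty$, which proves \eqref{e:T}.

\emph{Step 2.} Let $R_0$ correspond to $\eta=1/2$. Applying \eqref{e:T} to $R_0\xi$ and using \eqref{e:el2}, we get
\begin{align*}
 h(R_0\xi)&\le R_0^2\Big(\langle Q\xi,\xi\rangle
 +\int_{|\langle\xi,u\rangle|\le1}\langle\xi,u\rangle^2\,\nu(du)\Big)+\tfrac12h(R_0\xi)\\
 &\le3R_0^2\,\psi(\xi)+\tfrac12h(R_0\xi).
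\end{align*}
Hence $h(\xi)\le h(R_0\xi)\le6R_0^2\psi(\xi)$. Now take any $\eta>0$ and the corresponding $R$. For $|v|\le R$ we have $\min\{1,t^2v^2\}\le t^2R^2\min\{1,v^2\}$. Therefore
\[
 \psi(t\xi)\le2h(t\xi)\le2(t^2R^2+\eta)\,h(\xi)\le12R_0^2\,(t^2R^2+\eta)\,\psi(\xi).
\]
Letting first $t\to0$ and then $\eta\to0$, we obtain (iii).
\end{proof}

\begin{remark}
If the two-term inequality fails, then increasing $N$ does not help. Let $\psi\ge0$ be any even continuous function of polynomial growth with $\psi(0)=0$, and suppose that $\E\,\psi(Y-Y')-\E\,\psi(Y+Y')=\gamma>0$ for some bounded i.i.d.\ $Y,Y'$. This covers $|x|^\alpha$ with $\alpha>2$, see \cite[Section~5]{LST}, and Johnson's norms in \cite{Pi}.

For $0<t\le1/2$, let $X$ be a copy of $Y$ with probability $t/N$ and $0$ otherwise. Let $M$ be the number of copies of $Y$ among $X_1,\dots,X_N$. Conditioning on $M$ gives, uniformly in $N\ge2$,
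\[
 \E\,\psi(S_N^\eps)-\E\,\psi(S_N)=\frac\gamma2\,\P(M=2)+O(t^3),\qquad\E\,\psi(S_N)=O(t).
\]
Since $\P(M=2)\ge t^2/8$, a small fixed $t$ shows that $\inf_{N\ge2}C_\psi(N)>1$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BGR} K.~Bogdan, T.~Grzywny and M.~Ryznar, \emph{Density and tails of unimodal convolution semigroups}. J. Funct. Anal. \textbf{266} (2014), 3543--3571.

\bibitem{BLRS} A.~Buja, B.\,F.~Logan, J.\,A.~Reeds and L.\,A.~Shepp, \emph{Inequalities and positive-definite functions arising from a problem in multidimensional scaling}. Ann. Statist. \textbf{22} (1994), 406--438.

\bibitem{Es} C.\,G.~Esseen, \emph{On the concentration function of a sum of independent random variables}. Z. Wahrsch. Verw. Gebiete \textbf{9} (1968), 290--308.

\bibitem{GS} T.~Grzywny and K.~Szczypkowski, \emph{L\'evy processes: concentration function and heat kernel bounds}. Bernoulli \textbf{26} (2020), 3191--3223.

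\bibitem{Kal} O.~Kallenberg, \emph{Foundations of Modern Probability}, 2nd ed. Springer, New York, 2002.

\bibitem{Ka} A.\,B.~Kashlak, \emph{Improved Rademacher symmetrization through a Wasserstein based measure of asymmetry}. arXiv:1610.08405.

\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, Berlin, 1991.

\bibitem{LM} J.~Li and M.~Madiman, \emph{A combinatorial approach to small ball inequalities for sums and differences}. arXiv:1601.03927.

\bibitem{LST} M.~Lifshits, R.\,L.~Schilling and I.~Tyurin, \emph{A probabilistic inequality related to negative definite functions}. In: High Dimensional Probability VI, Progr. Probab. \textbf{66}, Springer, Basel, 2013, 73--80. arXiv:1205.1284.

\bibitem{Pi} I.~Pinelis, \emph{Explicit additive decomposition of norms on $\R^2$}. arXiv:1506.00537.

\bibitem{Pr} W.\,E.~Pruitt, \emph{The growth of random walks and L\'evy processes}. Ann. Probab. \textbf{9} (1981), 948--956.

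\bibitem{Sa} K.~Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, Cambridge, 1999.

\end{thebibliography}

\end{document}
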